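# Limits of linear formulations and branching for random Steiner tree instances with few terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far valid inequalities, auxiliary variables and branching can improve the directed cut relaxation of the Prize Collecting Steiner Tree Problem. Our instances have $n$ nodes, independent exponential edge costs of mean $n$, no penalties, and $k$ unit prizes that must all be collected. For every $\varepsilon>0$ we find $\eta>0$ such that the following holds with high probability when $(\ln n)^{40}\le k\le n^{\eta}$. Any given linear formulation with at most $e^{\eta k}$ inequalities, which may depend on the graph but not on the costs, improves the directed cut bound by at most $\varepsilon k$. It also stays at least $(1-\varepsilon)k$ below the optimum, which is of order $k\ln n$. The same is true after branching on node and arc variables with any cost-dependent tree having at most $2^{\eta k/(2\ln n)}$ leaves. The exponential dependence on $k$ in the formulation size is best possible.

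*Keywords:* Steiner tree; Valid inequalities; Extended formulations; Branch-and-cut; Average-case analysis

## 1. Introduction

Given a graph $G=(V,E)$ with edge costs $c_e$, the Steiner tree problem asks for a cheapest tree that connects a prescribed set of terminals. In the *Prize Collecting Steiner Tree Problem* (**PCSTP**) of Haouari, Layeb and Sherali [1], node 1 is a root and every other node carries a prize and a penalty. A feasible tree contains the root and collects a total prize of at least $Q$. Its cost is that of its edges plus the penalties of the nodes it omits.

The exact method of [1] strengthens a directed cut formulation by valid inequalities and then passes it to an integer programming solver. That paper ends by proposing a search for further classes of inequalities. This raises a basic question: on typical instances, is there a manageable family of inequalities that closes a substantial part of the remaining gap?

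Lower bounds on the size of linear formulations begin with the work of Yannakakis [2], and strong bounds are now known for worst-case objectives [3,4]; see also [5]. Much less is known for random input. Braun et al. [6] treat the stable set polytope of a random graph, but their formulations must handle every objective. The closest result to ours is due to Brown-Cohen and Raghavendra [7], who prove subexponential lower bounds for linear programs that refute random constraint satisfaction problems. Lower bounds for enumeration were obtained by Chvátal [8] for stable sets in random graphs and by Dey et al. [9] for specially constructed integer programs.

For Steiner trees, the worst-case integrality ratio of the directed cut relaxation is below 2 [10,11]. With independent exponential costs of mean $n$ and $k=o(n)$ terminals, Bollobás et al. [12] showed that the optimum is $(1+o(1))(k-1)\ln(n/k)$. We are not aware of an earlier lower bound on formulation size, or on branch-and-cut, for Steiner trees with independent random costs.

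In this paper, we answer the above question negatively for random instances with few terminals. The directed cut relaxation leaves a gap of at least about one unit per terminal. No cost-independent formulation of size $e^{o(k)}$ recovers more than a small fraction of this gap, even with extensive branching. The instances are Steiner tree instances, so the obstruction applies to formulations of the general PCSTP as well.

The proof adapts several known ideas. The functional of Section 3 is a form of pseudo-calibration [13,7], and the decomposition used there follows [14,4]. The branching argument is a Prover–Delayer game [15]. Section 6 uses cut duals as in Wong [16] and a gain recursion of the kind studied by Aldous [17].

Section 2 describes the formulations and states the main theorem. Section 3 proves an abstract size bound. Section 4 locates the structure it requires in a random instance, and Section 5 applies it to branch-and-cut. Section 6 bounds the directed cut value and the optimum from below. Section 7 concludes.

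## 2. Formulations and main result

### 2.1. The directed cut formulation

Replace every edge by two opposite arcs of the same cost. Use binary variables $z_{uv}$ for arcs and $y_v$ for non-root nodes, and let $z(\delta^-(S))$ be the total value of the arcs entering $S$. With prizes $p_v$, the main constraints of [1] are

$$\sum_{v\ne1}p_vy_v\ge Q,\tag{1}$$

$$z(\delta^-(S))\ge y_v,\qquad v\in S\subseteq V\setminus\{1\},\tag{2}$$

$$z(\delta^-(v))=y_v,\qquad z_{uv}+z_{vu}\le y_v,\qquad v\neq1,\ \{u,v\}\in E.\tag{3}$$

We write $Z^*$ for the optimal value and $Z_{\rm cut}$ for the value of the LP relaxation of (1)–(3).

From now on, a fixed set $R$ of $k$ non-root nodes, the *terminals*, have prize 1. All other prizes and all penalties are zero, and $Q=k$. Thus $y_v=1$ on $R$, and the objective is $\sum c_{uv}z_{uv}$.

### 2.2. General formulations and branching

A *formulation of size $s$* for $G$ consists of a polyhedron $\mathcal P$ and an affine map $x:\mathcal P\to\mathbb R^E$. The polyhedron may have any dimension, and is described by $s$ inequalities and any number of equations. Every feasible tree $T$ must have a point $\xi_T\in\mathcal P$ such that $x(\xi_T)$ is the incidence vector of $T$. The *value* of the formulation is $\inf\{c\cdot x(\xi):\xi\in\mathcal P\}$.

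A *disjunction* is a pair of linear inequalities, called its sides, such that every $\xi_T$ satisfies at least one of them. A *branching tree* is a binary tree with a disjunction at each internal node. Each leaf defines the linear program obtained by adding the sides on its path to $\mathcal P$. The *bound* of the tree is the smallest value of these programs. A tree with one leaf gives the value of the formulation itself.

### 2.3. Random instances

Give the edges of the complete graph on $n$ nodes independent exponential costs of mean $n$. For a threshold $\Delta\in[\ln n,\infty]$, let $G$ consist of the edges of cost at most $\Delta$. This covers both complete and sparse random graphs. The abbreviation *whp* means with probability tending to 1 as $n\to\infty$.

Let $J_0,J_1$ be the Bessel functions, $\omega$ the first positive zero of $J_0$, and $\gamma_E$ Euler's constant. Put

$$L=\ln n,\qquad \zeta=\omega J_1(\omega),\qquad \ell=\ln(n/k)-2\ln L+\ln\zeta+\gamma_E .$$

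**Theorem 1.** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. Let $L^{40}\le k\le n^\eta$, $\Delta\ge L$ and $n\le B\le e^{\eta k}$. Assign to every graph, without reference to the costs, a formulation of size at most $e^{\eta k}$ and a list of at most $B$ disjunctions. Then whp:*

*(a) every branching tree that uses the list of $G$ and has at most $2^{\eta k/\ln B}$ leaves has bound at most $k(\ell+\varepsilon)$;*

*(b) $Z_{\rm cut}\ge k(\ell-\varepsilon)$;*

*(c) $Z^*\ge k(\ell+1-\varepsilon)$.*

Part (a) is the main result, and parts (b) and (c) give it its meaning. Every bound in (a) is at most $Z_{\rm cut}+2\varepsilon k$ and at most $Z^*-(1-2\varepsilon)k$. The branching tree may be chosen with full knowledge of the costs. Branching on the variables $y$ and $z$ corresponds to $B=n^2$.

**Remark 1.** Constraints (2) have a polynomial-size description by flows, so the theorem permits all of them. It also permits any further pool of $e^{o(k)}$ cuts, however they are selected during the search. It covers $o(k/\ln n)$ levels of the Sherali–Adams hierarchy [18] applied to the flow description. Finally, it covers all valid inequalities with at most $t=o(k/\ln n)$ nonzero coefficients at once, because there are at most $n^{2t}$ supports and each projection is the convex hull of at most $2^t$ points.

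**Remark 2.** The Dreyfus–Wagner recursion [19] yields a formulation of size $3^kn^{O(1)}$ that is exact for all nonnegative costs [20]. Hence the size $e^{\eta k}$ is optimal apart from the value of $\eta$.

### 2.4. Cells around the terminals

Let $N\ge2$ satisfy $(k+1)N\le\sqrt n$. For each $v\in R\cup\{1\}$ in turn, run Dijkstra's algorithm from $v$ in the complete graph, omitting earlier cells and the other nodes of $R\cup\{1\}$. Stop when $N$ nodes, including $v$, have been reached. These nodes form the *cell* $C_v$.

Let $r_v$ be the last distance found, and let $\varphi(u)$, for $u\in C_v$, be $r_v$ minus the distance found for $u$. Nodes outside the cells are *free* and have $\varphi=0$. Conditionally on this exploration, memorylessness gives the following.

**(P1)** For edges with at least one free end, the *reduced costs* $\hat c_{uv}=c_{uv}-\varphi(u)-\varphi(v)$ are independent exponentials of mean $n$.

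**(P2)** The cost of an edge between two cells is a nonnegative constant plus an exponential of mean $n$. Within a cell, $c_{uv}\ge|\varphi(u)-\varphi(v)|$.

The $i$th step of Dijkstra's algorithm takes an exponential time of rate $i(1-O(n^{-1/2}))$. Up to a factor $1+O(n^{-1/2})$, the $r_v$ are therefore distributed as independent maxima of $N-1$ standard exponentials. This gives:

**(P3)** Whp, $\sum_{v\in R}r_v=k(\ln N+\gamma_E+O(1/N)+o(1))$, $r_1\le\ln N+\ln k$, and $\max_vr_v\le0.9L$.

### 2.5. A convolution equation

Let $*$ denote convolution, with functions on $[0,1]$ extended by zero. Define on $[0,1]$

$$f_1=1,\qquad f_h(x)=\frac12\sum_{i=1}^{h-1}\int_x^1(f_i*f_{h-i})(t)\,dt .\tag{4}$$

**Proposition 1.** *We have $f_h(0)=\zeta^{-h}e^{o(h)}$. Moreover, $f(x)=\omega J_1(\omega x)/x$ satisfies $0<f<3$ and $f(x)=\zeta+\frac12\int_x^1f*f$ on $[0,1]$.*

**Proof.** With $\mathrm{Cat}_i$ the Catalan numbers, let

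$$g_u(x)=\frac{\sqrt{2u}\,J_1(x\sqrt{2u})}{x}=\sum_{i\ge0}\Big(-\frac12\Big)^i\mathrm{Cat}_i\,\frac{u^{i+1}x^{2i}}{(2i)!}.$$

The Catalan recurrence gives $g_u'=-\frac12g_u*g_u$. Taking $u=\omega^2/2$ proves the equation for $f$. The bounds follow from $0<J_1(t)\le t/2$ on $(0,\omega]$.

By (4), $\sum_hf_hz^h$ is the unique formal series without constant term that solves $g=z+\frac12\int_x^1g*g$. Hence it equals $g_{u(z)}$, where $g_{u(z)}(1)=z$, and $\sum_hf_h(0)z^h=u(z)$. The product formula for $J_1$ gives

$$u=z\Phi(u),\qquad \Phi(u)=\prod_i(1-2u/\omega_i^2)^{-1},$$

where $\omega_i$ are the positive zeros of $J_1$. The series $\Phi$ has positive coefficients. Since $(tJ_1(t))'=tJ_0(t)$, the function $u/\Phi(u)$ has a critical point inside the disc of convergence of $\Phi$, with value $\zeta$. Under these conditions $[z^h]u(z)$ is asymptotic to a positive constant times $\zeta^{-h}h^{-3/2}$ [21, Theorem VII.2]. ■

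The same inverse series is known from the study of Weil–Petersson volumes [22].

## 3. A size bound for nonnegative combinations

Let $\Gamma$ be a finite set. For a measure $\nu$ on subsets $X\subseteq\Gamma$, write $\nu[S]=\nu(\{X:X\supseteq S\})$. A probability measure $\mu$ is *$\sigma$-spread up to size $h$* if $\mu[S]\le\sigma^{|S|}$ whenever $|S|\le h$.

**Proposition 2.** *Let $\mu$ be $\sigma$-spread up to size $h$, and let $\nu\le\mu$ have mass at least $k^{-g}$. There is a set $F$ with $|F|\le g$ such that, under $\nu$ conditioned on $X\supseteq F$, the law of $X\setminus F$ is $k\sigma$-spread up to size $h-g$.*

**Proof.** Let $F$ maximize $\nu[F](k\sigma)^{-|F|}$ subject to $|F|\le h$. The maximum is at least $k^{-g}$, by comparison with the empty set. It is at most $k^{-|F|}$, since $\mu$ is spread. Hence $|F|\le g$. Comparing $F$ with $F\cup S$ proves the rest. ■

**Proposition 3.** *Let $k$ be large and let $d$ be even, with $20\le d\le k$. Let $H$ contain each element of $\Gamma$ independently with probability $q$, where $1\le q|\Gamma|\le k^{23}$. Let $\mu$ be supported on sets of size at most $k$ and be $qk^{-16}$-spread up to size $2d$. Fix nonnegative functions $v_1,\dots,v_s$ on the support of $\mu$. Then the probability that*

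$$X\longmapsto|X\setminus H|-1$$

*is a nonnegative combination of $v_1,\dots,v_s$ is at most $5sk^{1-d/4}$.*

**Proof.** Put

$$\chi_S=\prod_{e\in S}\big(q^{-1}\mathbf 1_{e\in H}-1\big),\qquad \mathcal L(\nu)=\sum_{|S|\le d}\nu[S]\chi_S .$$

We show that $\mathcal L$ is almost nonnegative on each fixed nonnegative function, and yet behaves as if $X\subseteq H$.

*Step 1: a moment bound.* Let $1\le i\le d$ and $|a_S|\le(qk^{-15})^i$. We claim that

$$\Big\|\sum_{|S|=i}a_S\chi_S\Big\|_d\le k^{-3i/2}.\tag{5}$$

Expand the $d$th power into products of $id$ factors $\mathbf 1_{e\in H}-q$. Each product has a coefficient of absolute value at most $k^{-15id}$. Its mean is zero unless every element in it occurs at least twice. In that case, with $t\le id/2$ distinct elements, its mean has absolute value at most $q^t$. There are at most $(id)^{id}$ patterns of coincidences. The $d$th moment is thus at most $\big(k^{-15}\,id\,\sqrt{q|\Gamma|}\big)^{id}$, which proves (5).

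*Step 2: near-positivity.* Let $0\le v\le1$. We claim that the negative part of $\mathcal L(v\mu)$ satisfies

$$\mathbb E\,\mathcal L(v\mu)^-\le2k^{-d/4}.\tag{6}$$

Start from $v\mu$. While the remaining measure has mass at least $k^{-d/2}$, apply Proposition 2 and split off its restriction to $\{X\supseteq F\}$. The final remainder $\nu_0$ satisfies, by orthogonality,

$$\mathbb E\,\mathcal L(\nu_0)^2\le\sum_{|S|\le d}\nu_0[S]^2q^{-|S|}\le\sum_S\nu_0[S]k^{-16|S|}\le k^{-d/2}(1+k^{-16})^k\le2k^{-d/2}.$$

Now let $\nu$ be one of the pieces, normalized to mass 1, with its set $F$ of size at most $d/2$. Let $Y_i$ be the sum of $\nu[S]\chi_S$ over the $i$-sets $S$ disjoint from $F$, and let $Y=Y_1+\dots+Y_d$. Each $Y_i$ obeys (5), so $\|Y\|_d\le1/k$. We have

$$\mathcal L(\nu)=q^{-|F|}\mathbf 1_{F\subseteq H}\,(1+Y)-\sum_{S\subseteq F}\chi_S\sum_{i=d-|S|+1}^{d}Y_i .$$

The $Y_i$ are independent of $H\cap F$. The negative part of the first term therefore has mean at most $\mathbb E|Y|^d\le k^{-d}$. Since $\mathbb E|\chi_S|\le2^{|S|}$, the absolute value of the second term has mean at most $2\cdot3^{d/2}k^{-3d/4}\le k^{-d/2}$. The masses of the pieces add up to at most 1, and (6) follows.

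*Step 3: the objective.* If $e\notin H$, then $\chi_{S\cup\{e\}}=-\chi_S$ for $e\notin S$. After cancellation,

$$\mathcal L(\mathbf 1_{e\in X}\,\mu)=\sum_{|S|=d,\ e\notin S}\mu[S\cup\{e\}]\,\chi_S .$$

Applying (5) and summing over $e$ gives

$$\mathbb E\big|\mathcal L(|X\setminus H|\,\mu)\big|\le q|\Gamma|k^{-3d/2}\le k^{-d/4}.\tag{7}$$

By (5), we also have $\mathcal L(\mu)\ge1/2$ except with probability $(2/k)^d$.

*Step 4: conclusion.* Discard the $v_i$ that vanish identically, and scale the others to have maximum 1. If $|X\setminus H|-1=\sum u_iv_i(X)$ with $u_i\ge0$, then every $u_i\le k$. Applying $\mathcal L$ gives

$$\mathcal L(\mu)\le\big|\mathcal L(|X\setminus H|\,\mu)\big|+k\sum_i\mathcal L(v_i\mu)^- .$$

The result follows from (6), (7) and Markov's inequality. ■

## 4. A pool of subtrees

We now find, inside the random instance, a set $\Gamma$ of subtrees and a spread measure on the selections that connect all terminals. The set $H$ will consist of the subtrees that are cheap to attach.

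Fix a small $\varepsilon>0$. Constants in $O(\varepsilon)$ are absolute, $\eta$ is sufficiently small in terms of $\varepsilon$, and $n$ is large. It suffices to prove Theorem 1 with $O(\varepsilon)$ in place of $\varepsilon$.

### 4.1. Ports and tolls

Put $j=\lceil(\ln k)/\varepsilon\rceil$ and $m=\lceil k/j\rceil$. Let $w\ge e^4$ be a large constant depending on $\varepsilon$. Consider $j+1$ independent exponentials of mean $n$, each conditioned to lie in $[0,w]$, and let $q$ be the probability that their sum is at most $j+1$. Then

$$(e^{1-\varepsilon}/w)^{j+1}\le q\le2(e/w)^{j+1}.\tag{8}$$

Indeed, the joint density is $(1+o(1))w^{-j-1}$, and the relevant simplex has volume at most $e^{j+1}$. For the lower bound, a standard exponential conditioned on $[0,w]$ has mean in $(1-\varepsilon/2,1)$ when $w$ is large. The law of large numbers then shows that the simplex meets $[0,w]^{j+1}$ in volume at least $\frac12\big(e^{1-\varepsilon/2}(1-e^{-w})\big)^{j+1}$.

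Set

$$K=\lceil k^{22}/q\rceil,\qquad N=\big\lceil4k^2K(1000\zeta)^je^{3\varepsilon j}\big\rceil .$$

The number $N$ is at most a power of $k$ whose exponent depends only on $\varepsilon$. We may therefore grow cells of size $N$.

A free node is a *port* if exactly one of its edges to the cells has reduced cost at most $w$. This reduced cost is its *toll*. If the edge leads to $C_v$, then $v$ is its *owner*. The port is joined to its owner by a path of cost $r_v$ plus the toll.

Given the set of ports, (P1) shows that the owners, the tolls and the costs between free nodes are all independent. The owners are uniform on $R\cup\{1\}$, and the tolls have the conditioned law used in (8). Whp the number of ports is $an$, with $a=(1+o(1))wkN/n$. Define $\Lambda$ by

$$ae^{\Lambda}L^2=10^{-3}.\tag{9}$$

For small $\eta$ we have $e^{-\varepsilon}L\le\Lambda\le L-1$ and $j\le L/2$.

### 4.2. Many disjoint subtrees

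Call a tree on free nodes *regular* if it has the following properties:

- it has $j+1$ leaves, and these are exactly its ports;
- it has at most $3jL$ nodes, and each of its edges costs at most $L$;
- its total cost is at most $j\Lambda+1$;
- each of its subtrees containing $i$ ports costs at least $(i-1)\Lambda$.

**Proposition 4.** *Whp there are $k^2K$ node-disjoint regular trees.*

**Proof.** *The first moment.* Consider trees rooted at a leaf, with $j$ further leaves and with branch nodes of degree three. Suppressing nodes of degree two leaves $2j-1$ segments. Measure their costs in units of $\Lambda$.

Give each non-root leaf the level 1. Moving toward the root, let the level decrease at unit rate, and let levels add at branch nodes. Require that each level arriving at a branch node be positive, that each such sum be below 1, and that the final level lie in $[-1/\Lambda,0]$.

The total cost then lies in $[j\Lambda,j\Lambda+1]$, and each segment costs at most $\Lambda+1$. Extending a subtree downward to all the leaves below it cannot decrease its number of ports minus its length, because all branches arrive with positive level. For a subtree with at least two ports, this difference is therefore at most the level at its top, plus one if it contains the root. In either case it is at most 1, which is the fourth condition of regularity.

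By (4), the admissible segment costs with a given total have volume $\Lambda^{2j-2}f_j(0)$, summed over shapes with their symmetry factors. Realizing a segment of cost $t$ as a path contributes the factor $\sum_{r\ge0}t^r/r!=e^t$, where $r$ is the number of interior nodes. Under these weights, the total number of interior nodes is Poisson with mean at most $jL$. Imposing the limit of $3jL$ nodes thus loses a factor $1-o(1)$. So does requiring distinct nodes of the right kinds, and so does replacing the edge density by $1/n$.

Each tree has $j+1$ possible roots. By (9) and Proposition 1, the expected number of regular trees is at least

$$\frac{1-o(1)}{j+1}\,na^{j+1}e^{j\Lambda}\Lambda^{2j-2}f_j(0)\ \ge\ N(1000\zeta)^{-j}e^{-3\varepsilon j}\ \ge\ 4k^2K .$$

*Intersections.* Let $T\ne T'$ be regular trees with a common node. Suppose that $T\cap T'$ has $s$ components and contains $i$ ports. The edges of $T'$ outside $T$ then cost at most $(j-i+s)\Lambda+1$.

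Split these edges into pieces at the nodes of $T$. Each piece is a tree with one leaf in $T$ and $h\ge1$ further leaves, all of which are ports or nodes of $T$. The values of $h$ add up to $(j+1-i)+(s-1)$. Hence some piece costs at most $h\Lambda+1$.

Condition on $T$ being regular. A piece has at most $16^h$ shapes, each with $t\le2h-1$ segments. For a given shape and a given first leaf, the expected number of pieces of cost at most $h\Lambda+1$ is at most

$$(2a)^he^{h\Lambda+1}\frac{(hL)^{t-1}}{(t-1)!}\le(2a)^he^{h\Lambda+1}L^{2h-2}e^h .$$

By (9), the probability that $T$ meets another regular tree is at most

$$3jL\cdot eL^{-2}\sum_{h\ge1}(32e/1000)^h\le\tfrac12 .$$

*Concentration.* Let $D$ be the maximum number of node-disjoint regular trees. We have shown that $\mathbb ED\ge2k^2K$. Resampling an edge lowers $D$ by at most 1, and can do so only if the edge belongs to a fixed maximum family. The Efron–Stein inequality gives $\operatorname{Var}D\le3jL\,\mathbb ED$, and Chebyshev's inequality completes the proof. ■

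### 4.3. A spread measure on covers

Choose the trees of Proposition 4 and order their leaves without looking at owners or tolls. Retain a tree if its first leaf is owned by the root and its other leaves by terminals. This happens independently for each tree, with probability at least $1/(2k)$.

Whp we can therefore select a *pool* $\Gamma$ of $mK$ retained trees and divide it into $m$ ordered groups of size $K$. The owners of the last $j$ leaves of a tree form its *word*. The words are independent and uniform in $R^j$.

A *cover* is a set $X$ of one tree from each group such that the first $k$ letters of the concatenated words form a permutation of $R$. Let $d$ be the largest even integer not exceeding $k\ln k/(3j^2)$. Then

$$k^{-d/4}=\exp\big(-(1+o(1))\,\varepsilon^2k/12\big).\tag{10}$$

**Proposition 5.** *Whp there is a probability measure $\mu$ on covers, determined without the tolls, that is $qk^{-17}$-spread up to size $3d$.*

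**Proof.** Let $W$ be the number of covers, so that $\mathbb EW=K^mk!/k^k$. Two selections with $u$ trees in common share $i\le uj$ of their first $k$ letters. The probability that both are covers is $(k!/k^k)^2$ times

$$\frac{k^i(k-i)!}{k!}\le\exp\Big(k\int_0^{i/k}\ln\frac1{1-t}\,dt\Big)\le e^{i^2/k}.$$

The expected number of ordered pairs of covers with exactly $u$ common trees is thus at most $t_u(\mathbb EW)^2$, where $t_u=(m/K)^ue^{j^2u^2/k}$. By (8), $K\ge k^{22}e^{3j}$. Hence $t_{u+1}/t_u\le me^{3j}/K\le k^{-2}$ for $u<m$. In particular $\mathbb EW^2\le(1+o(1))(\mathbb EW)^2$, so $W\ge\mathbb EW/2$ whp.

For $1\le s\le3d$ we also get

$$\sum_u\binom ust_u\le2t_s\le2(k^2/K)^s .$$

Let $\mu_0$ be uniform on covers. By Markov's inequality, whp

$$\sum_{|S|=s}\mu_0[S]^2\le(k^3/K)^s\qquad\text{for all }1\le s\le3d .$$

Call such a set $S$ heavy if $\mu_0[S]>(k^4/K)^{|S|}$. The $\mu_0$-probability that a cover contains a heavy set is at most $\sum_{s\ge1}k^{-s}\le1/2$. Let $\mu$ be $\mu_0$ conditioned on containing none. Then $\mu[S]\le(k^5/K)^{|S|}\le(qk^{-17})^{|S|}$ for $|S|\le3d$. ■

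### 4.4. The cost of a cover

Extend each $\tau\in\Gamma$ to a *network* $\bar\tau$ by joining its first leaf to the root. Also join to its owner every leaf whose letter is among the first $k$ of the concatenation. Edges are counted with multiplicity. The networks of a cover together connect every terminal to the root.

Let $H$ be the set of trees in $\Gamma$ whose $j+1$ tolls add up to at most $j+1$. Since the trees are disjoint, each belongs to $H$ independently with probability $q$. Moreover, $1\le q|\Gamma|\le k^{23}$.

Let $U_\tau$ be $j\Lambda+j+2+r_1$ plus the radii $r_v$ of the terminals joined to $\tau$, counted with multiplicity. Then

$$c(\bar\tau)\le U_\tau+w(j+1)\mathbf 1_{\tau\notin H}.\tag{11}$$

The sum $\sum_{\tau\in X}U_\tau$ has the same value $Z_1$ for every cover. By (8), (9) and $\ln k\le\varepsilon j$,

$$\ln N\le j\big(\ln(1000\zeta w)-1+O(\varepsilon)\big),$$

$$\Lambda=\ln(n/k)-2\ln L-\ln(1000w)-\ln N+o(1).$$

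Together with (P3), these give

$$Z_1=\sum_{v\in R}r_v+m(j\Lambda+j+2+r_1)\le k(\ell+O(\varepsilon)).\tag{12}$$

## 5. The limits of branch-and-cut

**Proof of Theorem 1(a).** Fix everything except the tolls, and assume the high-probability events of Section 4. Every edge carrying a toll costs at most $0.9L+w\le\Delta$, whatever that toll is. Hence $G$, its formulation and its disjunctions are now fixed, and all networks lie in $G$.

For each cover $X$, fix a feasible tree $T_X$ contained in its networks, and write $\xi_X=\xi_{T_X}$. For every disjunction, assign $X$ to a side that $\xi_X$ satisfies.

*Step 1: states.* To *clean* a family of covers, repeat the following in a fixed order. If a side of a disjunction holds a positive fraction smaller than $B^{-2}$ of the $\mu$-mass of the family, delete the covers assigned to that side.

The *state of order 0* is the cleaned support of $\mu$. A state of order $i+1$ arises from one of order $i$ by choosing a disjunction that splits it, keeping one side, and cleaning.

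Along such a sequence, each disjunction causes at most one deletion. A state of order $i$ therefore has mass at least $B^{-2i}(1-B^{-2})^B$. Consider only orders $i\le\eta k/\ln B$. There are at most $e^{3\eta k}$ such states, each has mass at least $e^{-3\eta k}$, and none depends on the tolls.

For a state $\mathcal X$, let $\mathcal P_{\mathcal X}$ be $\mathcal P$ intersected with all listed sides that hold at every $\xi_X$, $X\in\mathcal X$.

*Step 2: every small tree has a leaf containing some $\mathcal P_{\mathcal X}$.* Descend the branching tree, starting with the state of order 0. If the current disjunction does not split the state, follow the side to which its covers are assigned. Otherwise, move to a child with at most half of the leaves and pass to the corresponding next state. The second case occurs at most $\eta k/\ln B$ times. The polyhedron of the leaf reached contains $\mathcal P_{\mathcal X}$ for the final state $\mathcal X$.

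*Step 3: every $\mathcal P_{\mathcal X}$ has a small value.* Fix a state. Proposition 2 gives a set $F$ with $|F|\le3\eta k/\ln k\le d$ such that the law of $X\setminus F$, given $X\in\mathcal X$ and $X\supseteq F$, is $qk^{-16}$-spread up to size $2d$. Put

$$Z_2=Z_1+w(j+1)(|F|+1).$$

For small $\eta$ we have $Z_2\le Z_1+\varepsilon k$. Suppose that the value of $\mathcal P_{\mathcal X}$ is at least $Z_2$, and consider the following three functions of $X$.

- The function $c(T_X)-Z_2$. By LP duality, it is a nonnegative combination of the constant 1 and the slacks at $\xi_X$ of the inequalities of $\mathcal P_{\mathcal X}$.
- The function $\sum_{\tau\in X}c(\bar\tau)-c(T_X)$. It is a combination, with coefficients $c_e$, of the nonnegative functions "multiplicity of $e$ in the networks of $X$, minus $\mathbf 1_{e\in T_X}$".
- The function $\sum_{\tau\in X}\big(U_\tau+w(j+1)\mathbf 1_{\tau\in F\text{ or }\tau\notin H}-c(\bar\tau)\big)$. By (11), it is a nonnegative combination of the functions $\mathbf 1_{\tau\in X}$.

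Their sum is $w(j+1)\big(|(X\setminus F)\setminus H|-1\big)$. The generating functions do not depend on the tolls, and their number is at most $1+e^{\eta k}+2B+n^2+n\le4e^{\eta k}$.

By Proposition 3, our supposition has probability at most $20e^{\eta k}k^{1-d/4}$. By (10), this remains $o(1)$ after summing over all states, provided that $\eta<\varepsilon^2/50$. Step 2 and (12) complete the proof. ■

## 6. Lower bounds on the directed cut value and on the optimum

Deleting edges cannot lower $Z_{\rm cut}$ or $Z^*$, so we work in the complete graph. In this section the cells have constant size $N=\lceil1/\varepsilon\rceil$. Put

$$\theta=L-\tfrac12\ln k,\qquad\kappa=L^{-1/2},\qquad\lambda=\ln(n/k)-2\ln L+\ln\zeta-\ln N-\varepsilon .$$

By (P3), whp

$$\lambda k+\sum_{v\in R}r_v\ge k(\ell-O(\varepsilon)).\tag{13}$$

### 6.1. Graph reduction

Contract each terminal cell to a *supernode*. Let $\hat G$ be the multigraph on supernodes and free nodes formed by the edges with at least one free end, with costs $\hat c$. Give supernodes the price $\pi=\lambda$ and free nodes the price $\pi=0$. Add a dummy root 0 with an arc of cost $\theta$ to every node.

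Let $(y,z)$ be LP-feasible. Apply (2) to the sets $\{u\in C_v:\varphi(u)>t\}$ and integrate over $0<t<r_v$. This extracts at least $r_v$ from the objective for each terminal $v$. It charges $\varphi(u)$ to an arc entering $u\in C_v$ from outside the cell. By (P2), it charges no arc inside the cell more than its cost.

Drop the arcs inside cells and those entering $C_1$. Redirect all arcs that leave $C_1$ or join two terminal cells so that they start at 0. This raises the remaining cost of an arc only if its original cost is at most $2L$, and then by at most $2L$. By (P1) and (P2), the expected number of such arcs is $O(L)$.

Hence, whp, every feasible $(y,z)$ yields a vector $\hat z$ with

$$c\cdot z\ge\sum_{v\in R}r_v+\hat c\cdot\hat z-o(k).\tag{14}$$

Let $\hat y_u$ be the total value of $\hat z$ entering $u$. By (2) and (3), we have $\hat y_u\le N$ everywhere, $\hat y_u\ge1$ at supernodes, and $\hat z_{uv}+\hat z_{vu}\le\hat y_u$ on every edge of $\hat G$.

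### 6.2. Counting trees by their value

A *decorated tree* is a rooted tree in $\hat G$ whose nodes may also carry *stubs*, each with a label in $(0,\theta)$. Every free node must have a child or a stub. Define values from the leaves upward by

$$P_u=\pi_u+(\text{sum of the labels at }u)+\sum_{\text{children }i}\big(\min(\theta,P_i)-\hat c_{iu}\big)^+ .$$

The value of the tree is that of its root. Call $g=\min(\theta,P_i)-\hat c_{iu}$ the *gain* of the edge $iu$.

The *weight* of the tree is a product. An edge contributes $1+L^{-2}$ if $g>0$, and $e^{(1+\kappa)g}$ otherwise. A stub with label $x$ contributes $L^{-4}e^{-x}$. Sums over decorated trees include integration over the unordered labels at each node.

**Proposition 6.** *There is a measure $A$ on $[0,\infty)$, with $A([x,\infty))\le e^{-x}$ for all $x\ge0$, that has the following property. Take any measurable $\psi\ge0$ and give each decorated tree the score $\text{weight}\times\psi(\text{value})$.*

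*(i) The expected sum of all scores is at most $n\int\psi\,dA$.*

*(ii) Sum the product of the scores over all forests of disjoint stub-free decorated trees that contain every supernode. The expectation is at most $(k!/k^k)\exp(n\int\psi\,dA)$.*

**Proof.** Put $\alpha=kN/n$ and $b=L^{-5/4}$. For a density $\rho$ on $(0,\theta)$, let $\nu=b\delta_0+\rho$, where $\delta_x$ is the unit mass at $x$, and define

$$A=\sum_{i\ge1}\frac{\nu^{*i}}{i!}+\alpha\,\delta_\lambda*\sum_{i\ge0}\frac{(N\nu)^{*i}}{i!}.$$

We shall choose $\rho$ so that

$$(1+L^{-2})A((x,\infty))+L^{-4}e^{-x}\le\rho(x)\quad(0<x<\theta),\qquad A([0,\infty))\le(1+\kappa)b .\tag{15}$$

We first check that (15) implies (i) and (ii). When embedding a tree, a free node has at most $n$ choices and a supernode at most $k$. Each edge at a supernode has $N$ choices, and each edge cost has density at most $1/n$. Apart from an overall factor $n$, the two sums in $A$ therefore count trees rooted at a free node and at a supernode, provided that $\nu$ dominates the measure of the contribution of one branch or stub.

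Suppose that $A$ dominates the trees of height at most $h$. The first inequality in (15) then bounds the density of positive contributions by $\rho$. The second bounds the total weight of zero contributions by $b$. Induction on $h$ proves (i). In (ii), the supernodes have $k!$ choices rather than $k^k$, and the exponential formula applies.

To construct $\rho$, first consider $\bar\rho(x)=\theta^{-2}e^{-x}f(x/\theta)$, with $f$ as in Proposition 1. We have

$$\bar\rho^{*i}(x)\le3^i\theta^{-i-1}e^{-x},\qquad\bar\rho^{*2}(x)=\theta^{-3}e^{-x}(f*f)(x/\theta),\qquad\alpha e^\lambda\le\zeta e^{-\varepsilon}\theta^{-2}.$$

Let $\beta=(1+L^{-2})e^b$. For $\rho=\bar\rho$, write the left side of the first inequality in (15) as $s(x)+\beta\int_x^\theta\bar\rho$. These estimates and the uniform continuity of $f*f$ give, uniformly in $x$,

$$s(x)\le(1+o(1))\,\alpha\mathbf 1_{x<\lambda}+\theta^{-3}e^{-x}\big(\tfrac12(f*f)(x/\theta)+o(1)\big).$$

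Now let $\rho$ solve $\rho(x)=s(x)+\beta\int_x^\theta\rho$. Explicitly,

$$\rho(x)=s(x)+\beta\int_x^\theta e^{\beta(t-x)}s(t)\,dt .$$

Since $(\beta-1)\theta\to0$, Proposition 1 yields

$$e^x\rho(x)\le\theta^{-2}\Big(\zeta e^{-\varepsilon}+\frac12\int_{x/\theta}^1f*f+o(1)\Big)\le\theta^{-2}f(x/\theta).$$

Thus $\rho\le\bar\rho$. The terms collected in $s$ are monotone in the density, so the first inequality in (15) holds. The second holds because $A([0,\infty))=b+O(L^{-2})$, whereas $\kappa b=L^{-7/4}$. The same estimates give $A((x,\infty))=O(\theta^{-2})e^{-x}$ for all $x>0$, which proves the tail bound. ■

### 6.3. The directed cut value

**Proof of Theorem 1(b).** Give each direction of each edge of $\hat G$ a number $g_{u\to v}$, initially zero. Parallel edges are treated separately. Put $P_u=\pi_u+\sum_vg_{v\to u}$. Visit the arcs cyclically, one at a time, and whenever $P_u\le\theta-2$ set

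$$g_{u\to v}=(P_u-g_{v\to u}-\hat c_{uv})^+ .$$

The numbers never decrease. At all times $g_{u\to v}$ is at most the right side above, and every edge carrying a positive number satisfies

$$g_{u\to v}+g_{v\to u}+\hat c_{uv}\le\theta-2.\tag{16}$$

Hence the numbers converge. In the limit, a node with $P_u\le\theta-2$ satisfies $P_u-g_{v\to u}-g_{u\to v}\le\hat c_{uv}$ on all its edges. The properties of $\hat y$ then give

$$\begin{aligned}\lambda k\le\sum_u\pi_u\hat y_u&\le\sum_uP_u\hat z_{0u}+\sum_{(v,u),\,v\ne0}\hat z_{vu}(P_u-g_{v\to u}-g_{u\to v})\\&\le\hat c\cdot\hat z+N\sum_{u:\,P_u>\theta-2}P_u .\end{aligned}$$

By (13) and (14), it remains to show that the last sum is $o(k)$ whp. It suffices to bound it uniformly over all finite times.

At a finite time, let $S_u$ be the set of nodes from which $u$ can be reached along arcs with positive numbers. Choose a spanning tree of $S_u$ made of such arcs, directed toward $u$. Call the other edges in $S_u$ that carry a positive number *chords*. The tree and its chords form a *witness* for $u$.

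Replace each chord by a stub at each of its ends. Label a stub by any number in $(g,g+1)$, where $g$ is the number arriving there along the chord. By (16), the two labels of a chord add up to less than $\theta$. Induction from the leaves, again using (16), shows that each tree edge has gain at least the positive number it carries toward $u$. So, if $P_u>0$, we obtain decorated trees of value at least $P_u$ with all gains positive, for a set of labels of volume 1.

Consider witnesses with at most $2L^4$ nodes. Such a witness has $2t\le4NL^8$ stubs, which can be paired in at most $(4NL^8)^t$ ways. Each pair is joined by a further edge of cost at most $\theta$ with probability at most $N\theta/n$. Thus each chord contributes to the expected count a factor of at most

$$4N^2L^9/n\le L^{-8}e^{-\theta},$$

because $ne^{-\theta}=\sqrt k\ge L^{20}$. This is at most the product of the weights of its two stubs. Proposition 6(i) therefore applies to these witnesses, with two consequences.

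First, a witness with more than $L^4$ and at most $2L^4$ nodes exists with probability at most $n(1+L^{-2})^{1-L^4}=o(1)$. One update can at most double $\max_u|S_u|$. Hence, whp, no set $S_u$ ever has more than $L^4$ nodes.

Second, on this event, the sum to be bounded is at all times dominated by a single random variable of mean at most

$$n\int_{(\theta-2,\infty)}x\,dA(x)\le n\theta e^{2-\theta}=O(L\sqrt k)=o(k).$$

Markov's inequality completes the proof. ■

### 6.4. The optimal value

**Proof of Theorem 1(c).** For an integer solution, $\hat z$ contains an arborescence from 0 that reaches every supernode. Process it from the leaves upward, computing the values of Section 6.2. Delete every free node that has no remaining child, and detach from its parent every node of value greater than $\theta$. Finally remove node 0.

This leaves a forest of stub-free decorated trees containing every supernode. Each tree of value at most $\theta$ was attached to 0 at cost $\theta$. Define

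$$U=\sum_{\text{edges }iu}(\hat c_{iu}-P_i)^++\sum_{\text{roots }u}(\theta-P_u)^+,\qquad U'=\sum_{\text{roots }u:\ P_u>\theta}P_u,$$

where $i$ denotes the child. Summing the recursion for $P_u$ over all nodes gives

$$\hat c\cdot\hat z\ge\lambda k+U-U'.\tag{17}$$

Deleting the branches of nonpositive gain from a tree counted in $U'$ preserves its value and leaves a decorated tree of weight at least 1. By Proposition 6(i), $U'$ is therefore dominated by a random variable of mean at most $n(\theta+1)e^{-\theta}=(\theta+1)\sqrt k$. So $U'=o(k)$ whp.

Next apply Proposition 6(ii) with $\psi(x)=\min(1,e^{x-\theta})$. The tail bound gives $n\int\psi\,dA\le(\theta+1)\sqrt k$. Summing over all forests that can arise above, we obtain

$$\mathbb E\sum e^{-(1+\kappa)U}\le\frac{k!}{k^k}\,e^{(\theta+1)\sqrt k}=e^{-k+o(k)}.$$

By Markov's inequality, whp every such forest has $U\ge k-o(k)$. Combining this with (13), (14) and (17) proves the claim. ■

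## 7. Conclusion

We have studied random Steiner instances of the PCSTP with between $(\ln n)^{40}$ and $n^\eta$ terminals. On these instances, the directed cut bound is within $2\varepsilon$ per terminal of the bound of any given cost-independent linear formulation of size $e^{\eta k}$, or better. About one unit per terminal or more remains unclosed, which is a relative gap of order at least $1/\ln n$. Branching on node and arc variables needs $2^{\Omega(k/\ln n)}$ leaves to remove it.

The theorem does not cover semidefinite relaxations, or cuts and disjunctions drawn from families too large for the stated limits, such as unrestricted Gomory cuts. Nor does it cover instances in which a constant fraction of the nodes carry prizes, as in the experiments of [1]. That case would require a version of Proposition 3 without its polynomial margins, and is a natural topic for further research.
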